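# Sparse Fast DCT in High Dimensions with the Optimal Sampling Exponent for $\ell_2$ Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse DCT is usually reduced to the sparse FFT by reflecting the unknown vector. In $d$ dimensions this multiplies the sparsity by $2^d$. We determine how much of this cost is unavoidable for randomized adaptive algorithms whose $\ell_2$ error is at most $1+\varepsilon$ times the best $m$-term error plus $\delta\|\mathbf x\|_2$.

Fix $\varepsilon$, $\delta$ and a real orthogonal $N\times N$ matrix $\mathbf U$, and let $d\to\infty$ with $m=e^{\kappa d+o(d)}$. We prove that the optimal number of samples of $\mathbf U^{\otimes d}\mathbf x$ is $\exp(dR_{\mathbf U}(\kappa)+o(d))$, where $R_{\mathbf U}$ is given by a finite-dimensional entropy maximization.

For the DCT-II with $N$ a fixed power of two and $m=e^{o(d)}$, the optimal sampling complexity and runtime are both $e^{h_Nd+o(d)}$, where $e^{h_N}<e/2$ and $e^{h_N}\to e/2$ as $N\to\infty$. For all $d$, $m$ and all powers of two $N$, our algorithm needs only $m\,c^d$ samples, up to factors polynomial in $d$, $\log N$ and $\log m$. Here $c<2$ is an absolute constant, and no constant below $4/e$ is possible.

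**Keywords.** discrete cosine transform, sublinear sparse DCT, high-dimensional sparse recovery, sampling complexity, entropic uncertainty

**AMS Subject Classification.** 65T50, 42A38, 65Y20, 94A17

## 1 Introduction

Dimension is no longer an obstacle for the sparse FFT. If $N$ is a power of two, a nearly best $m$-term approximation of a vector on $\mathbb Z_N^d$ can be found from $m\operatorname{poly}(d\log N)$ Fourier samples in time $\operatorname{poly}(md\log N)$; see Cheraghchi and Lyu [5] and the references there.

The discrete cosine transform (DCT) is less well understood. Bittens and Plonka [2] obtained a sublinear inverse DCT-II for vectors with one-block support. They reflect the vector and recover its periodizations one after another, as in [18]. They later gave a version in real arithmetic [3]. Reflection also reduces the DCT of a general sparse vector to a sparse FFT, see [14].

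In one dimension reflection costs a factor of two. In $d$ dimensions it turns $m$ entries into $2^dm$ entries, so [5] gives a sampling complexity of $2^dm\operatorname{poly}(d\log N)$. The same factor $2^d$ appears in compressed sensing with bounded orthonormal systems [12, Chapter 12]. Choi, Iwen and Krahmer [7] describe it as a curse of dimensionality. The bounds for their sublinear algorithm contain its square; see also [8]. The factor can be avoided by restricting the support, for example to lower sets [6]. For arbitrary supports and errors measured in $\ell_2$, we know of no earlier result that identifies the correct dependence on $d$.

In this paper we find this dependence, up to a factor $e^{o(d)}$, for every real orthogonal transform and every growth rate of the sparsity (Theorem 5.3). The lower bound holds for all adaptive randomized algorithms. The upper bound is attained by an algorithm whose runtime exceeds this optimal number of samples by a factor of at most $me^{o(d)}$. For the DCT-II with $N$ a power of two, the consequences are as follows (Theorem 6.4).

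- For fixed $N$ and $m=e^{o(d)}$, the optimal cost per dimension, in samples and in time, is an explicit number $e^{h_N}$. It is about $1.247$ for $N=8$ and tends to $e/2\approx1.359$ as $N\to\infty$. For $N\ge4$ the robust sparse DCT is thus exponentially harder than the sparse FFT, even for $m=1$.
- The sampling bound $2^dm$ given by reflection can be improved exponentially in $d$, uniformly in $m$ and $N$. The best constant that can replace $2$ lies in $[4/e,2)$.

Unlike the method of [2], our algorithm is randomized and takes $m$ as an input. It assumes nothing about the support or about cancellation. Its polynomial factors are large, so the gain concerns large $d$. The lower bounds concern robust recovery and say nothing about exactly sparse inputs.

Several ingredients are known.

- The search through a tree of partial indices goes back to [16] and is used in dimension-incremental methods [19, 7].
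- Energy estimates on product sampling grids appear in [7]. A multiscale balance between the two factors of such a grid is used for the Fourier case in [5].
- We use the sampling density of [9] and a greedy outer iteration in the spirit of [17]. The role of relative entropy in importance sampling is explained in [4].
- The tensorization of norm inequalities and their entropy limits are from [15, 1]; see also [20]. The duality in Lemma 2.2 is the usual one for capacity–cost functions [10].

The main new step is to keep a separate candidate list for each possible number of support indices below a node. The cost of each list can then be bounded by the same entropy quantity that gives the lower bound.

### 1.1 Notation and Problem Statement

Let $N\ge2$, $[N]:=\{0,\dots,N-1\}$ and $\Omega:=[N]^d$. We write $\log$ for the natural logarithm and $\|\cdot\|$ for the Euclidean norm. For $\mathbf x\in\mathbb R^\Omega$, the restriction of $\mathbf x$ to $S$, extended by zero, is $\mathbf x_S$. The distance from $\mathbf x$ to the set of $m$-sparse vectors is $\sigma_m(\mathbf x)$.

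With $\omega_n:=e^{-2\pi i/n}$, the unitary *Fourier matrix* is $\mathbf F_n:=n^{-1/2}(\omega_n^{tl})_{t,l\in[n]}$. The *cosine matrix of type II* is the orthogonal matrix
$$
\mathbf C_N:=\sqrt{\tfrac2N}\Big(\varepsilon_N(t)\cos\tfrac{t(2l+1)\pi}{2N}\Big)_{t,l\in[N]},
$$
where $\varepsilon_N(0):=1/\sqrt2$ and $\varepsilon_N(t):=1$ otherwise.

Let $\mathbf U\in\mathbb R^{N\times N}$ be orthogonal, $0<\varepsilon\le1$ and $0<\delta<1$. An algorithm may read entries of $\mathbf f:=\mathbf U^{\otimes d}\mathbf x$, chosen adaptively and at random. For every $\mathbf x\in\mathbb R^\Omega$ it must return, with probability at least $2/3$, a vector $\mathbf x'$ with
$$
\|\mathbf x-\mathbf x'\|\le(1+\varepsilon)\sigma_m(\mathbf x)+\delta\|\mathbf x\|. \tag{1}
$$
We denote by $n_{\mathbf U}(d,m)$ the least worst-case number of samples with which this is possible. Runtimes are expected numbers of exact arithmetic operations. Evaluating a cosine or drawing a uniform random number counts as one operation.

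For probability vectors, let $H(P):=-\sum_tP_t\log P_t$ and $D(P\|Q):=\sum_tP_t\log(P_t/Q_t)$. For a unit vector $\mathbf v$, let $\mathbf v^2$ be the probability vector $(v_l^2)_l$.

An *ensemble* is a finite family of unit vectors $\mathbf v_i\in\mathbb R^N$ with probabilities $\pi_i$. Its *cost* is $\sum_i\pi_iH(\mathbf v_i^2)$, and its *information* is
$$
I:=H(Q)-\sum_i\pi_iH\big((\mathbf U\mathbf v_i)^2\big),\qquad Q:=\sum_i\pi_i(\mathbf U\mathbf v_i)^2 .
$$
For $\kappa\ge0$ we define
$$
R_{\mathbf U}(\kappa):=\sup\{I:\text{the ensemble has cost at most }\kappa\}.
$$
An ensemble of cost zero consists of signed coordinate vectors. Hence $R_{\mathbf U}(0)$ is the Shannon capacity of the channel that maps $l$ to $t$ with probability $U_{tl}^2$. Our aim is to prove that $d^{-1}\log n_{\mathbf U}(d,m)\to R_{\mathbf U}(\kappa)$ whenever $d^{-1}\log m\to\kappa$.

### 1.2 Outline of the Paper

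Section 2 bounds how strongly the transform of a sparse vector can concentrate and relates this bound to $R_{\mathbf U}$. Section 3 constructs two search trees. One works for every $\mathbf U$. The other is specific to the DCT and reflects one coordinate at a time. In Section 4 we use these trees to detect the significant indices. Section 5 contains the complete algorithm and the matching lower bound. The constants for the DCT are derived in Section 6.

## 2 Concentration Properties of the Transformed Vectors

We use two parameters $0<\theta\le1/2$ and $0\le\lambda\le1/\theta$, and set
$$
\alpha:=\frac2{1+\lambda\theta},\qquad\beta:=\frac2{1-\theta},\qquad r:=\frac\theta{1-\theta}=\frac\beta2-1 .
$$
Thus $1\le\alpha\le2<\beta$ and $\theta\le r\le2\theta$. Let $\mathbf V$ be a unitary matrix and $Q$ a strictly positive probability vector indexed by its rows. Define
$$
\|\mathbf u\|_{\beta,Q}^\beta:=\sum_t|u_t|^2\Big(\frac{|u_t|^2}{Q_t}\Big)^r,\qquad
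K(\mathbf V,Q):=\max_{\mathbf c\ne0\text{ real}}\Big(\frac{\|\mathbf V\mathbf c\|_{\beta,Q}}{\|\mathbf c\|_\alpha}\Big)^{2/\theta}.
$$

**Lemma 2.1** *Let $\mathbf U\in\mathbb R^{N\times N}$ be orthogonal and $\mathbf V$ unitary.*

1. *If $\mathbf c$ is a real $s$-sparse unit vector, then $\|\mathbf V\mathbf c\|_{\beta,Q}^\beta\le(K(\mathbf V,Q)s^\lambda)^r$.*
2. *$K(\mathbf V\otimes\mathbf U,Q'\otimes Q)\le K(\mathbf V,Q')K(\mathbf U,Q)$.*
3. *$K(\mathbf U,Q)\ge\max\{1,N^{1-\lambda}\}$.*
4. *If $\lambda\ge1$ and $Q$ is uniform, then $K(\mathbf F_n,Q)\le1$.*

*Proof.* 1. By Hölder's inequality, $\|\mathbf c\|_\alpha\le s^{\lambda\theta/2}$. Now use $\theta\beta/2=r$.

2\. Split $\mathbf c$ into blocks $\mathbf c_i\in\mathbb R^N$ and put $\mathbf w_i:=\mathbf U\mathbf c_i$. These vectors are real. We apply the bound for $\mathbf V$ at each fixed $t$, and then Minkowski's inequality with exponent $\beta/\alpha\ge1$. This gives
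$$
\frac{\|(\mathbf V\otimes\mathbf U)\mathbf c\|_{\beta,Q'\otimes Q}}{K(\mathbf V,Q')^{\theta/2}}
\le\Big(\sum_tQ_t^{-r}\Big(\sum_i|\mathbf w_i(t)|^\alpha\Big)^{\beta/\alpha}\Big)^{1/\beta}
\le\Big(\sum_i\|\mathbf w_i\|_{\beta,Q}^\alpha\Big)^{1/\alpha}.
$$
The right-hand side is at most $K(\mathbf U,Q)^{\theta/2}\|\mathbf c\|_\alpha$.

3\. By Jensen's inequality, a real unit vector satisfies $\|\mathbf u\|^\beta_{\beta,Q}\ge e^{rD(\mathbf u^2\|Q)}\ge1$. Part 1 with $s=1$ therefore gives $K(\mathbf U,Q)\ge1$. Next choose $t$ with $Q_t\le1/N$. Part 1 with $\mathbf c=\mathbf U^T\mathbf e_t$ and $s=N$ gives $N\le K(\mathbf U,Q)N^\lambda$.

4\. The Hausdorff–Young inequality reads $\|\mathbf F_n\mathbf c\|_{\beta,Q}\le\|\mathbf c\|_{2/(1+\theta)}$, and $\alpha\le2/(1+\theta)$. ∎

The next lemma converts any line above the graph of $R_{\mathbf U}$ into a bound for $K$.

**Lemma 2.2** *The function $R_{\mathbf U}$ is concave, nondecreasing and continuous on $[0,\infty)$. Suppose that $\lambda\ge0$ and $R_{\mathbf U}(\kappa)\le a+\lambda\kappa$ for all $\kappa\ge0$. Then for every $\gamma>0$ there are an admissible $\theta$ and a strictly positive $Q$ with $\log K(\mathbf U,Q)\le a+\gamma$.*

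*Proof.* 1. Let $\mathcal K$ be the convex hull of the triples $\big((\mathbf U\mathbf v)^2,H((\mathbf U\mathbf v)^2),H(\mathbf v^2)\big)$ with $\|\mathbf v\|=1$. It is compact, and
$$
R_{\mathbf U}(\kappa)=\max\{H(Q)-h:(Q,h,q)\in\mathcal K,\ q\le\kappa\}.
$$
Hence $R_{\mathbf U}$ is concave, nondecreasing and upper semicontinuous. These properties imply continuity.

2\. Let $(Q,h,q)$ maximize $H(Q)-h-\lambda q$ on $\mathcal K$. By assumption the maximum is at most $a$.

Suppose that $Q_t=0$ for some $t$. Mixing in the triple of $\mathbf v=\mathbf U^T\mathbf e_t$ with a small weight $\tau$ would increase the objective by $\tau\log(1/\tau)-O(\tau)>0$. Thus $Q$ is strictly positive.

The derivative of the objective toward the triple of any unit vector $\mathbf v$ is nonpositive. Written out, this says
$$
D\big((\mathbf U\mathbf v)^2\|Q\big)-\lambda H(\mathbf v^2)\le H(Q)-h-\lambda q\le a. \tag{2}
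$$

3\. Let $\|\mathbf v\|=1$ and $\mathbf u=\mathbf U\mathbf v$. Jensen's inequality gives $\frac2\theta\log\|\mathbf v\|_\alpha\ge\lambda H(\mathbf v^2)$. Moreover,
$$
\frac2\theta\log\|\mathbf u\|_{\beta,Q}=\frac1r\log\sum_tu_t^2\Big(\frac{u_t^2}{Q_t}\Big)^r
$$
decreases to $D(\mathbf u^2\|Q)$ as $\theta\downarrow0$. By Dini's theorem the convergence is uniform on the unit sphere. The claim now follows from (2). ∎

## 3 Search Trees and Partial Reflections

In Sections 3, 4 and 5.1 we fix $\theta$, $\lambda$, $Q$ and a known number $K\ge K(\mathbf U,Q)$.

A *search tree* is a rooted tree with levels $P_0,\dots,P_J=\Omega$ in which every node has at most $b$ children. Each level $j\ge1$ comes with an array
$$
\mathbf G_j=\sum_{p\in P_j}\boldsymbol\psi_p\otimes\mathbf g_p\in\mathbb C^{A_j\times Z_j},\qquad\mathbf g_p=\mathbf V_p\mathbf y_p,
$$
for which the following conditions hold.

- **(T1)** Each entry of $\mathbf G_j$ is a known multiple of one entry of $\mathbf f$ at a known position. The $\boldsymbol\psi_p$ are known orthonormal vectors, and the $\mathbf V_p$ are unitary.
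- **(T2)** The $\mathbf y_p$ are real, and $\sum_{p\in P_j}\|\mathbf y_p\|^2=\|\mathbf x\|^2$. The entries $x_l$ with $l\in\Omega$ below $p$ occur at distinct positions of $\mathbf y_p$, each multiplied by $1$ or $1/\sqrt2$.
- **(T3)** There are a known strictly positive probability vector $Q_j$ on $Z_j$ and a known $K_j\ge1$ with $K(\mathbf V_p,Q_j)\le K_j$ for all $p\in P_j$, and
$$
K_jL^{1-\lambda}\le K^d\qquad\text{for all real }1\le L\le|P_j|.
$$

**Lemma 3.1**

1. *For every $\mathbf U$ there is a search tree with $J=d$ and $b=N$.*
2. *Let $N$ be a power of two, $\mathbf U=\mathbf C_N$, $\lambda\ge1$ and $Q$ uniform. Then there is a search tree with $J=d\log_2(8N)$ and $b=2$.*

*In both trees, $Z_J$ is a single point, the $\boldsymbol\psi_l$ with $l\in P_J$ are real, and $\mathbf g_l=x_l$. An entry of $\boldsymbol\psi_p$ can be computed in time $O(d)$. A point can be drawn from $|\boldsymbol\psi_p|^2$ or $Q_j$ in time $O(bd)$.*

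*Proof.* 1. Let $P_j=A_j=[N]^j$ be the set of prefixes of length $j$. Put $Z_j=[N]^{d-j}$ and $\mathbf G_j=\mathbf f$. Let $\boldsymbol\psi_p$ be column $p$ of $\mathbf U^{\otimes j}$, and let $\mathbf y_p$ be the slice of $\mathbf x$ with prefix $p$. Finally, set
$$
\mathbf V_p=\mathbf U^{\otimes(d-j)},\qquad Q_j=Q^{\otimes(d-j)},\qquad K_j=K^{d-j}.
$$
Conditions (T1) and (T2) are immediate. Condition (T3) follows from parts 2 and 3 of Lemma 2.1, because $L^{1-\lambda}\le\max\{1,N^{j(1-\lambda)}\}\le K^j$.

2\. First let $d=1$. Define $\mathbf y\in\mathbb R^{\mathbb Z_{4N}}$ by $y_{\pm(2l+1)}:=x_l/\sqrt2$ for $l\in[N]$, with zeros at the even residues. This is the reflected vector of [2], rescaled and interlaced with zeros. It satisfies $\|\mathbf y\|=\|\mathbf x\|$. Pairing the terms $\pm(2l+1)$ in $\widehat{\mathbf y}:=\mathbf F_{4N}\mathbf y$ gives
$$
\widehat y_t=\frac{f_t}{2\varepsilon_N(t)}\quad(t\in[N]),\qquad\widehat y_N=0,\qquad\widehat y_{-t}=\widehat y_t,\qquad\widehat y_{t+2N}=-\widehat y_t. \tag{3}
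$$
For $1\le\nu\le\log_2(4N)$ put $n:=4N/2^\nu$. For $a\in[2^\nu]$ and $z\in[n]$, sorting the indices of $\mathbf y$ by their residue $\varrho$ modulo $2^\nu$ yields
$$
\widehat y_{na+z}=\sum_{\varrho\in[2^\nu]}\frac{\omega_{2^\nu}^{\varrho a}}{2^{\nu/2}}\cdot\frac{\omega_{4N}^{\varrho z}}{\sqrt n}\sum_{k\in[n]}\omega_n^{kz}\,y_{\varrho+2^\nu k}. \tag{4}
$$

For general $d$, we insert the levels $[N]^{i-1}\times[2^\nu]$, $\nu=1,\dots,\log_2(4N)$, between levels $i-1$ and $i$ of the first tree. The ancestor of $l\in\Omega$ on such a level is
$$
\big(l_1,\dots,l_{i-1},(2l_i+1)\bmod2^\nu\big).
$$
Each step reveals one more binary digit of the residue. On the last inserted level, the node with residue $2l_i+1$, $l_i\in[N]$, has the single child $(l_1,\dots,l_i)$. The other nodes on that level have no children.

On the inserted levels we reflect only coordinate $i$, and we apply (3) and (4) in that coordinate. Then $\boldsymbol\psi_p$ is a column of $\mathbf U^{\otimes(i-1)}\otimes\mathbf F_{2^\nu}$, the vector $\mathbf y_p$ is a slice of the partially reflected vector, and
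$$
\mathbf V_p=\big(\operatorname{diag}(\omega_{4N}^{\varrho z})_{z\in[n]}\,\mathbf F_n\big)\otimes\mathbf U^{\otimes(d-i)}.
$$
This gives (T1) and (T2). By Lemma 2.1 and $\lambda\ge1$, condition (T3) holds with uniform $Q_j$ and $K_j=K^{d-i}$.

All distributions are products and can be sampled coordinate by coordinate. For $\mathbf C_N$ the squared entries are at most $2/N$, so rejection sampling takes constant expected time per coordinate. ∎

For $d=1$ and $z=0$, the inner sum in (4) is an entry of a periodization of $\mathbf y$. The method of [2] follows the support of these periodizations and therefore has to exclude cancellation. We will instead evaluate $\mathbf g_p$ at many random points $z$.

## 4 Iterative Support Detection

We work with one of the trees of Lemma 3.1 and a parameter $0<\eta\le1/\log_2(2m)$. A *scale* is a power of two $s$ with $1\le s\le m$.

The procedure rests on the following count. A node on level $j$ with about $s$ significant indices below it can be detected from about $K_js^\lambda$ points $z$. There are at most $\min\{|P_j|,m/s\}$ such nodes, and about that many points $a$ suffice to separate them. By (T3), the product of these two numbers is at most $K^dm^\lambda$.

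### 4.1 A Procedure for One Level and One Scale

Let $\mathcal C\subset P_j$ be a set of candidates and $s$ a scale. Put
$$
M:=\Big(\frac{32}\eta\Big)^{1/\theta}K_js^\lambda,\quad
n_1:=\Big\lceil\frac{2^{10}|\mathcal C|}{\eta^2}\Big\rceil,\quad
n_2:=\Big\lceil\frac{64M}{\eta^2}\Big\rceil,\quad
k_s:=\Big\lceil\frac{2^{11}m}{\eta^3s}\Big\rceil .
$$

**Procedure** Select$(j,s,\mathcal C)$

1. If $\mathcal C$ is empty, return it.
2. Draw $a_1,\dots,a_{n_1}$ from $\mu:=|\mathcal C|^{-1}\sum_{p\in\mathcal C}|\boldsymbol\psi_p|^2$ and $z_1,\dots,z_{n_2}$ from $Q_j$, all independently. Read $\mathbf G_j$ at all pairs $(a_i,z_k)$.
3. For $p\in\mathcal C$ compute the score $\tilde e_p$, where
$$
\tilde{\mathbf g}_p(z):=\frac1{n_1}\sum_{i}\frac{\overline{\boldsymbol\psi_p(a_i)}\,\mathbf G_j(a_i,z)}{\mu(a_i)},\qquad
\tilde e_p:=\frac1{n_2}\sum_{k}\frac{|\tilde{\mathbf g}_p(z_k)|^2}{Q_j(z_k)}. \tag{5}
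$$
4. Return the $k_s$ candidates with the largest scores, or all candidates if there are fewer.

**Lemma 4.1** *We have $\mathbb E\tilde{\mathbf g}_p=\mathbf g_p$ for $p\in\mathcal C$, and*
$$
\mathbb E\sum_{p\in\mathcal C}\|\tilde{\mathbf g}_p-\mathbf g_p\|^2\le2^{-10}\eta^2\|\mathbf x\|^2 .
$$

*Proof.* By (T1), $\mathbf g_p(z)=\sum_a\overline{\boldsymbol\psi_p(a)}\mathbf G_j(a,z)$. The density $\mu$ is positive wherever $\boldsymbol\psi_p\ne0$, so the estimator is unbiased. Its variances sum to at most
$$
\frac1{n_1}\sum_z\sum_{a:\mu(a)>0}|\mathbf G_j(a,z)|^2\,\frac{\sum_{p\in\mathcal C}|\boldsymbol\psi_p(a)|^2}{\mu(a)}\le\frac{|\mathcal C|}{n_1}\|\mathbf G_j\|^2 .
$$
By (T1) and (T2), $\|\mathbf G_j\|=\|\mathbf x\|$. ∎

For the analysis, let $\|\mathbf x\|=1$ and fix a set $S\subset\Omega$ with $|S|\le m$. The procedure does not know $S$. Let $S_p$ be the part of $S$ below $p$, and put $m_p:=|S_p|$ and $w_p:=\|\mathbf x_{S_p}\|^2$. We call $p$ *regular* if
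$$
m_p\ge1,\qquad w_p\ge\eta\|\mathbf g_p\|^2,\qquad w_p\ge\eta\,m_p/m .
$$
On each level, the sums of $w_p$, of $\|\mathbf g_p\|^2$ and of $m_p/m$ are all at most one. Therefore
$$
\sum_{p\in P_j\text{ not regular}}w_p\le2\eta. \tag{6}
$$

**Lemma 4.2** *Let $p\in P_j$ be regular with $m_p<2s$. Then, with probability at least $1-\eta$,*
$$
e_p:=\frac1{n_2}\sum_k\frac{|\mathbf g_p(z_k)|^2}{Q_j(z_k)}\ge2^{-8}\eta\,w_p .
$$

*Proof.* 1. Write the restriction of $\mathbf y_p$ to the positions of $S_p$ as $\tau\mathbf c$, with $\tau>0$ and $\|\mathbf c\|=1$. Put $\mathbf u:=\mathbf V_p\mathbf c$. Then $\langle\mathbf g_p,\mathbf u\rangle=\tau$, and $\tau^2\ge w_p/2$ by (T2).

Under the distribution $|\mathbf u|^2$ on $Z_j$, the variable $X:=|\mathbf g_p|/(\tau|\mathbf u|)$ satisfies
$$
\mathbb EX\ge1,\qquad\mathbb EX^2\le\|\mathbf g_p\|^2/\tau^2\le2/\eta .
$$
Thus $\mathbb E[X1_{X\ge1/2}]\ge1/2$, and the Cauchy–Schwarz inequality gives $\Pr(X\ge1/2)\ge\eta/8$.

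By part 1 of Lemma 2.1 and Markov's inequality, still under $|\mathbf u|^2$,
$$
\Pr\big(|\mathbf u|^2>MQ_j\big)\le\Big(\frac{K_j(2s)^\lambda}M\Big)^r\le\Big(\frac\eta{16}\Big)^{r/\theta}\le\frac\eta{16}.
$$
Hence the set $W:=\{z:\mathbf u(z)\ne0,\ X(z)\ge1/2,\ |\mathbf u(z)|^2\le MQ_j(z)\}$ has mass $q\ge\eta/16$.

2\. Under $Q_j$, the variable $Y:=1_W|\mathbf u|^2/Q_j$ lies in $[0,M]$ and has mean $q$. Its variance is therefore at most $Mq$. By Chebyshev's inequality, its average over the $z_k$ is below $q/2$ with probability at most $4M/(n_2q)\le\eta$.

Finally, $|\mathbf g_p|^2/Q_j\ge\tau^2Y/4\ge w_pY/8$ everywhere. So, with probability at least $1-\eta$, we have $e_p\ge(w_p/8)(\eta/32)$. ∎

**Lemma 4.3** *Consider the regular nodes $p\in\mathcal C$ with $s\le m_p<2s$ that Select does not return. The expected sum of their weights $w_p$ is at most $3\eta$.*

*Proof.* Put $\Delta_p:=n_2^{-1}\sum_k|\tilde{\mathbf g}_p(z_k)-\mathbf g_p(z_k)|^2/Q_j(z_k)$. By Lemma 4.1,
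$$
\mathbb E\sum_{p\in\mathcal C}\Delta_p\le2^{-10}\eta^2,\qquad\mathbb E\sum_{p\in\mathcal C}\tilde e_p\le1+2^{-10}\eta^2\le2 .
$$
We divide the nodes in question into three groups.

The nodes with $e_p<2^{-8}\eta w_p$ have expected total weight at most $\eta$, by Lemma 4.2.

The nodes with $\Delta_p>2^{-10}\eta w_p$ have total weight at most $2^{10}\eta^{-1}\sum_p\Delta_p$. The expectation of this bound is at most $\eta$.

For every remaining node, the triangle inequality $\sqrt{\tilde e_p}\ge\sqrt{e_p}-\sqrt{\Delta_p}$ and regularity give
$$
\tilde e_p\ge2^{-10}\eta w_p\ge2^{-10}\eta^2s/m .
$$
If such a node is not returned, then $k_s$ candidates have at least this score. The scores then sum to at least $2/\eta$, which has probability at most $\eta$. The total weight is at most one, so this group also contributes at most $\eta$. ∎

### 4.2 Detecting the Significant Indices

**Algorithm 1** (Support detection)

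*Input:* access to $\mathbf f$, and $m$, $\eta$.

1. Set $\Lambda_{0,s}:=P_0$ for every scale $s$.
2. For $j=1,\dots,J$ and every scale $s$:
   - let $\mathcal C_{j,s}$ be the set of children of the nodes in $\bigcup_{s'\ge s}\Lambda_{j-1,s'}$;
   - set $\Lambda_{j,s}:=$ Select$(j,s,\mathcal C_{j,s})$, using fresh samples.

*Output:* $\Lambda:=\Lambda_{J,1}\subset\Omega$.

Put $\lambda':=\min\{\lambda+1,\max\{\lambda,2\}\}$. In particular, $\lambda'=\lambda$ when $\lambda\ge2$.

**Theorem 4.4** *For every $\mathbf x\in\mathbb R^\Omega$ and every fixed $S\subset\Omega$ with $|S|\le m$, Algorithm 1 satisfies*
$$
\mathbb E\|\mathbf x_{S\setminus\Lambda}\|^2\le5\eta J\log_2(2m)\|\mathbf x\|^2 .
$$
*With $E:=J\log_2(2m)(32/\eta)^{1/\theta}$, it always uses $O(b\eta^{-7}EK^dm^\lambda)$ samples. Its runtime is $O(db^2\eta^{-10}EK^dm^{\lambda'})$.*

*Proof.* 1. The error bound is trivial for $\mathbf x=0$. Otherwise we may assume $\|\mathbf x\|=1$, since scaling does not affect the ranking of the scores.

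For a node with $m_p\ge1$, let $s(p)$ be the scale with $s(p)\le m_p<2s(p)$. Call $p\in P_j$ *retained* if $p\in\Lambda_{j,s(p)}$. The root is retained. The scale of a parent is at least that of its child. So if the parent of $p$ is retained, then $p\in\mathcal C_{j,s(p)}$.

Let $l\in S\setminus\Lambda$. Since $s(l)=1$, the node $l$ is not retained. The first node on the path to $l$ that is not retained was thus rejected by Select at its own scale. We charge $x_l^2$ to that node, so a node $p$ receives a total charge of at most $w_p$.

By (6), the nodes that are not regular receive at most $2\eta$ per level. By Lemma 4.3, applied conditionally on the earlier levels, the regular nodes receive at most $3\eta$ per level and scale in expectation. There are at most $\log_2(2m)$ scales, which proves the error bound.

2\. We have $|\mathcal C_{j,s}|\le b\sum_{s'\ge s}k_{s'}\le2^{13}bm/(\eta^3s)$ and $|\mathcal C_{j,s}|\le|P_j|$. Hence $|\mathcal C_{j,s}|=O(b\eta^{-3}L)$ with $L:=\min\{|P_j|,m/s\}\ge1$. By (T3),
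$$
K_js^\lambda L\le K^d(sL)^\lambda\le K^dm^\lambda. \tag{7}
$$
One call of Select therefore uses $n_1n_2=O(b\eta^{-7}(32/\eta)^{1/\theta}K^dm^\lambda)$ samples.

The call takes $O(n_1n_2\,db\eta^{-3}L)$ operations. By (7), $K_js^\lambda L^2\le K^dm^{\lambda+1}$. Since $K_j\le K^d$, we also have
$$
K_js^\lambda L^2\le K^ds^\lambda(m/s)^2\le K^dm^{\max\{\lambda,2\}}.
$$
Merging the lists by sorting is within the claimed bound, because $\lambda'\ge1$ and $\log_2(2m)\le1/\eta$. Summing over levels and scales completes the proof. ∎

## 5 The Sparse Transform and Its Optimality

### 5.1 A Sparse Transform for Tensor Powers

Let $0<\rho\le1/2$ and $T\ge1$, and put
$$
\eta:=\frac{\rho^2}{24J\log_2(4m)},\qquad B:=\frac{2^{11}J\log_2(4m)}{\rho^2}.
$$

**Algorithm 2** (Sparse inverse transform)

*Input:* access to $\mathbf f=\mathbf U^{\otimes d}\mathbf x$, and $m$, $\rho$, $T$.

Set $\mathbf x':=0$ and repeat the following steps $T$ times.

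1. Apply Algorithm 1 with parameters $2m$ and $\eta$ to $\mathbf f-\mathbf U^{\otimes d}\mathbf x'$. Let $\Lambda$ be the result.
2. Estimate $\mathbf x-\mathbf x'$ on $\Lambda$ by the first formula in (5), applied to the same residual with $j=J$, $\mathcal C=\Lambda$ and fresh samples. Add the estimates to $\mathbf x'$.
3. Keep the $m$ entries of $\mathbf x'$ of largest modulus and set the others to zero.

*Output:* the nonzero entries of $\mathbf x'$.

**Theorem 5.1** *For every $\mathbf x\in\mathbb R^\Omega$, the output of Algorithm 2 is $m$-sparse and satisfies*
$$
\mathbb E\|\mathbf x-\mathbf x'\|\le(1+2\rho)\sigma_m(\mathbf x)+\rho^T\|\mathbf x\| .
$$
*If $\rho\le\varepsilon/6$ and $\rho^T\le\delta/3$, then (1) holds with probability at least $2/3$. Each round uses*
$$
O\big(bB^{8+1/\theta}K^dm^\lambda\big)\text{ samples}\quad\text{and}\quad O\big(db^2B^{11+1/\theta}K^dm^{\lambda'}\big)\text{ operations}.
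$$
*Rounds after the first need $O(dm)$ further operations per sample. The implied constants are absolute.*

*Proof.* Condition on the vector $\mathbf x'$ at the start of a round. Let $S$ consist of the support of $\mathbf x'$ and the positions of $m$ largest entries of $\mathbf x$. Put $S':=S\cup\Lambda$. Let $\mathbf w$ and $\mathbf x''$ be the vectors after steps 2 and 3. Both are supported in $S'$.

Put $\xi:=\|\mathbf w-\mathbf x_{S'}\|$. Then $\xi^2$ is the sum of the squared estimation error on $\Lambda$ and $\|(\mathbf x-\mathbf x')_{S\setminus\Lambda}\|^2$. By Lemma 4.1 and Theorem 4.4,
$$
\mathbb E\xi^2\le6\eta J\log_2(4m)\|\mathbf x-\mathbf x'\|^2=\tfrac14\rho^2\|\mathbf x-\mathbf x'\|^2 .
$$
Since $\sigma_m$ is $1$-Lipschitz,
$$
\|\mathbf x_{S'}-\mathbf x''\|\le\xi+\sigma_m(\mathbf w)\le2\xi+\sigma_m(\mathbf x_{S'}).
$$
As $S'$ contains $m$ largest entries of $\mathbf x$, we have $\sigma_m(\mathbf x_{S'})^2+\|\mathbf x_{\Omega\setminus S'}\|^2=\sigma_m(\mathbf x)^2$. It follows that $\|\mathbf x-\mathbf x''\|\le\sigma_m(\mathbf x)+2\xi$, and hence
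$$
\mathbb E\|\mathbf x-\mathbf x''\|\le\sigma_m(\mathbf x)+\rho\|\mathbf x-\mathbf x'\|.
$$
Iterating gives the first claim.

For the final output, $\|\mathbf x-\mathbf x'\|-\sigma_m(\mathbf x)$ is nonnegative. Markov's inequality applied to this difference gives the second claim.

The costs follow from Theorem 4.4 with $2m$ in place of $m$, using $2^\lambda,2^{\lambda'}\le2^{1/\theta}$ and $64/\eta\le B$. Step 2 costs no more than the call of Select that produced $\Lambda$. One entry of $\mathbf U^{\otimes d}\mathbf x'$ can be computed in $O(dm)$ operations. ∎

### 5.2 A Lower Bound for Adaptive Algorithms

**Theorem 5.2** *Fix $\mathbf U$ and $\delta<1$. Let $d\to\infty$ and $d^{-1}\log m\to\kappa$. Every algorithm that achieves (1) for each input with probability at least $2/3$ needs at least $\exp(dR_{\mathbf U}(\kappa)-o(d))$ samples. This remains true if $1+\varepsilon$ is replaced by any factor $A=e^{o(d)}$.*

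*Proof.* 1. Fix an ensemble with cost below $\kappa$, or with cost zero if $\kappa=0$. Let $I$ and $Q$ be as in Section 1.1, and let $\gamma>0$. Draw $i_1,\dots,i_d$ independently from $\pi$, and put
$$
\mathbf v:=\mathbf v_{i_1}\otimes\dots\otimes\mathbf v_{i_d},\qquad\mathbf u:=\mathbf U^{\otimes d}\mathbf v,\qquad
W:=\{t\in\Omega:u_t^2>e^{d(I-\gamma)}Q^{\otimes d}(t)\}.
$$
The hard input is $\mathbf f=\pm\mathbf u_W$, with an independent uniform sign. Let $\mathbf x$ be its inverse transform. Since $\mathbb Eu_t^2=Q^{\otimes d}(t)$, Markov's inequality gives
$$
\Pr(t\in W)\le e^{-d(I-\gamma)}\qquad\text{for every fixed }t. \tag{8}
$$

2\. We show that $\mathbf x$ is nearly $m$-sparse. The expectation $\mathbb E\|\mathbf u-\mathbf u_W\|^2$ is the probability that
$$
\sum_{k=1}^d\log\frac{(\mathbf U\mathbf v_{i_k})_{t_k}^2}{Q_{t_k}}\le d(I-\gamma),
$$
where the pairs $(i_k,t_k)$ are independent with distribution $\pi_i(\mathbf U\mathbf v_i)_t^2$. The summands take finitely many values and have mean $I$. By Hoeffding's inequality this probability is exponentially small in $d$.

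If $\kappa=0$, then $\mathbf v$ is $1$-sparse. Otherwise, note that at most $m$ entries satisfy $v_l^2\ge1/m$. Hence $\mathbb E\sigma_m(\mathbf v)^2$ is at most the probability that
$$
-\sum_{k=1}^d\log(\mathbf v_{i_k})_{l_k}^2>\log m,
$$
where the pairs $(i_k,l_k)$ are independent with distribution $\pi_i(\mathbf v_i)_l^2$. The left-hand side has mean $d$ times the cost, and the cost is below $\kappa$. So this probability is also exponentially small.

Consequently, with probability $1-o(1)$, we have $\|\mathbf x\|=1-o(1)$ and $\sigma_m(\mathbf x)$ is exponentially small. In that case, for large $d$,
$$
A\sigma_m(\mathbf x)+\delta\|\mathbf x\|<\|\mathbf x\|. \tag{9}
$$

3\. Suppose the algorithm uses at most $n$ samples. Fix its random choices and run it on $\mathbf f=0$. It reads at most $n$ positions and returns some $\mathbf x^0$. By (8), one of these positions lies in $W$ with probability at most $ne^{-d(I-\gamma)}$.

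If none does, the algorithm returns $\mathbf x^0$ for both signs. Since $\max\{\|\mathbf x-\mathbf x^0\|,\|\mathbf x+\mathbf x^0\|\}\ge\|\mathbf x\|$, it then fails for at least one sign whenever (9) holds. Averaging over the random choices gives
$$
\tfrac13\ge\tfrac12\big(1-o(1)-ne^{-d(I-\gamma)}\big).
$$
Thus $n\ge(1/3-o(1))e^{d(I-\gamma)}$. By the continuity of $R_{\mathbf U}$, we can take $I-\gamma$ arbitrarily close to $R_{\mathbf U}(\kappa)$. ∎

### 5.3 The Optimal Sampling Exponent

We can now prove our main result. The parameters $\lambda,\theta,Q,K$ do not depend on $\mathbf x$ and are regarded as precomputed.

**Theorem 5.3** *Fix a real orthogonal matrix $\mathbf U$, $0<\varepsilon\le1$ and $0<\delta<1$. Let $d\to\infty$ and $d^{-1}\log m\to\kappa\in[0,\log N]$. Then*
$$
n_{\mathbf U}(d,m)=\exp\big(dR_{\mathbf U}(\kappa)+o(d)\big).
$$
*Algorithm 2 attains this bound with runtime at most $m\exp(dR_{\mathbf U}(\kappa)+o(d))$. If $\kappa=0$, or if $R_{\mathbf U}$ has a supporting line of slope at least $2$ at $\kappa$, its runtime is $\exp(dR_{\mathbf U}(\kappa)+o(d))$, which is optimal.*

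*Proof.* The lower bound is Theorem 5.2. For the upper bound let $\gamma>0$.

If $\kappa>0$, choose a supporting line of $R_{\mathbf U}$ at $\kappa$, with intercept $a$ and slope $\lambda\ge0$. Take $\lambda\ge2$ when this is possible. If $\kappa=0$, choose a supporting line at a point $\kappa_1>0$ with $R_{\mathbf U}(\kappa_1)\le R_{\mathbf U}(0)+\gamma$. In both cases $a+\lambda\kappa\le R_{\mathbf U}(\kappa)+\gamma$.

Lemma 2.2 provides $\theta$ and $Q$, independent of $d$, for which we may take $K=e^{a+\gamma}$. Apply Theorem 5.1 with the first tree of Lemma 3.1, $T=1$ and $\rho=\min\{\varepsilon/6,\delta/3\}$. Then $B=O(d^2)$, and the number of samples is at most
$$
K^dm^\lambda d^{O(1)}\le\exp\big(d(R_{\mathbf U}(\kappa)+2\gamma)+o(d)\big).
$$
The runtime is $K^dm^{\lambda'}d^{O(1)}$, where $\lambda'\le\lambda+1$, and $\lambda'=\lambda$ if $\lambda\ge2$. Letting $\gamma$ tend to zero sufficiently slowly with $d$ proves the upper bounds. Optimality of the runtime follows because each sample costs an operation. ∎

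In particular, $1$-sparse recovery with $e^{o(d)}$ samples is possible exactly when all entries of $\mathbf U$ have modulus $N^{-1/2}$. Indeed, $R_{\mathbf U}(0)=0$ holds exactly when all squared columns coincide, and their average is uniform.

## 6 The Sparse Fast DCT

In this section $N$ is a power of two, $\mathbf U=\mathbf C_N$ and $R_N:=R_{\mathbf C_N}$. We write $Q_{\mathrm u}$ for the uniform distribution on $[N]$, and we put
$$
\Phi(\vartheta):=2\cos^2\vartheta\,\log(2\cos^2\vartheta),\qquad h_N:=\frac1N\sum_{t=1}^{N-1}\Phi\Big(\frac{\pi t}{2N}\Big).
$$

### 6.1 Entropy and Norm Estimates for the Cosine Matrix

The limit $1-\log2$ in the next lemma is the known entropy constant of the Chebyshev polynomials [21].

**Lemma 6.1** *We have*
$$
R_N(0)=h_N=1-\log2-\frac{\log2}N+\sum_{k\ge1}\frac1{kN(4k^2N^2-1)}<1-\log2 .
$$
*For $\lambda=1/\theta$, we have $\log K(\mathbf C_N,Q_{\mathrm u})\le h_N+2\theta$.*

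*Proof.* 1. Multiplication by $2l+1$ modulo $2N$ permutes $\{1,\dots,N-1\}$ up to sign. Hence the squared columns $\boldsymbol\varphi_l^2$ of $\mathbf C_N$ are permutations of one another, and $H(\boldsymbol\varphi_l^2)=\log N-h_N$. Their average is uniform, so $R_N(0)=h_N$.

Multiplying the Fourier series $\log(2\cos^2\vartheta)=-\log2+2\sum_{j\ge1}(-1)^{j+1}j^{-1}\cos2j\vartheta$ by $1+\cos2\vartheta$ gives
$$
\Phi(\vartheta)=1-\log2+\big(\tfrac32-\log2\big)\cos2\vartheta+\sum_{j\ge2}\frac{2(-1)^j}{j(j^2-1)}\cos2j\vartheta. \tag{10}
$$
The mean of $\Phi$ over the points $\pi t/(2N)$, $t\in[2N]$, is $h_N+(\log2)/N$. Taking this mean in (10) leaves only the terms with $2N\mid j$, which gives the formula. The series in the formula is at most $\zeta(3)/(3N^3)<(\log2)/N$.

2\. For $\lambda=1/\theta$ we have $\alpha=1$. By convexity, the maximum defining $K$ is attained at a coordinate vector. Thus $\log K=r^{-1}\log\mathbb Ee^{rX}$, where $X=\log(N\boldsymbol\varphi_l(t)^2)$ and $t$ has distribution $\boldsymbol\varphi_l^2$.

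Here $\mathbb EX=h_N$ and $rX\le1$. Also $\mathbb EX^2\le1$, since $a\log^2a\le1$ on $[0,2]$. Using $e^w\le1+w+w^2$ for $w\le1$, we obtain $\log K\le h_N+r\le h_N+2\theta$. ∎

For a bound that is linear in $m$ we need the stability of the Hausdorff–Young inequality $n\|\mathbf F_n\mathbf y\|_4^4\le\|\mathbf y\|_{4/3}^4$. The following statement is the case $k=2$ of Eisner and Tao [11, Theorem 1.4], written for $\mathbb Z_n$ with counting measure. It is implicit in Fournier [13].

> For every $\gamma>0$ there is $\gamma'>0$, independent of $n$, with the following property. If $\|\mathbf y\|_{4/3}=1$ and $n\|\mathbf F_n\mathbf y\|_4^4\ge1-\gamma'$, then $\|\mathbf y-\mathbf w\|_{4/3}\le\gamma$ for some $\mathbf w$ with $\|\mathbf w\|_{4/3}=1$ that is a multiple of a character restricted to a coset of a subgroup of $\mathbb Z_n$.

**Lemma 6.2** *There is an absolute constant $c<2$ such that, for every power of two $N$ and every $\mathbf x\in\mathbb R^N$,*
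$$
N\|\mathbf C_N\mathbf x\|_4^4\le c\|\mathbf x\|_{4/3}^4 .
$$
*Equivalently, $K(\mathbf C_N,Q_{\mathrm u})\le c$ for $\lambda=1$ and $\theta=1/2$.*

*Proof.* Let $\|\mathbf x\|_{4/3}=1$ and $\mathbf f=\mathbf C_N\mathbf x$. Let $\mathbf y$ be $2^{-1/4}$ times the reflected vector from Lemma 3.1, so that $\|\mathbf y\|_{4/3}=1$. By (3) and the Hausdorff–Young inequality,
$$
4N\widehat y_0^{\,4}=\tfrac12Nf_0^4,\qquad4N\|\widehat{\mathbf y}\|_4^4=\tfrac12\big(N\|\mathbf f\|_4^4+Nf_0^4\big)\le1. \tag{11}
$$
Take $\gamma=1/10$ and suppose that $N\|\mathbf f\|_4^4\ge2(1-\gamma')$. The stability theorem gives a vector $\mathbf w$ supported on a coset $a+G$ in $\mathbb Z_{4N}$.

We first identify this coset. If it contained an even residue, at least half of its elements would be even. As $\mathbf y$ vanishes there, we would have $\|\mathbf y-\mathbf w\|_{4/3}\ge2^{-3/4}$. So the coset contains only odd residues.

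Since $\mathbf y$ is even, $\|\mathbf w-\mathbf w(-\,\cdot)\|_{4/3}\le2\gamma$. Hence $a+G$ and $-a+G$ are not disjoint, and $2a\in G$. Because $a$ is odd and $N$ is a power of two, $2a$ generates all even residues. The coset is therefore the set of all odd residues.

It follows that $(4N)^{1/4}|\widehat{\mathbf w}|$ equals $2^{-1/4}$ at two points $t_0$ and $t_0+2N$ and vanishes elsewhere. By the Hausdorff–Young inequality, $(4N)^{1/4}|\widehat y_t-\widehat w_t|\le\gamma$ for all $t$.

Since $\widehat{\mathbf y}$ is even, we must have $-t_0\in\{t_0,t_0+2N\}$, so $N\mid t_0$. Since $\widehat y_{\pm N}=0$, the two points are $0$ and $2N$. Now (11) gives $Nf_0^4\ge2(2^{-1/4}-\gamma)^4>1/2$, and hence $N\|\mathbf f\|_4^4<3/2$.

Thus $c:=\max\{3/2,\,2(1-\gamma')\}$ has the required property. ∎

The last lemma shows that vectors with many entries are harder than a single column suggests.

**Lemma 6.3**

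1. *For $N\ge4$, we have $(R_N(\kappa)-h_N)/\kappa\to\infty$ as $\kappa\downarrow0$.*
2. *$\liminf_{N\to\infty}\max_{\kappa\ge0}(R_N(\kappa)-\kappa)\ge\log(4/e)$.*

*Proof.* 1. Each column $\boldsymbol\varphi_l$ has nonzero entries whose moduli are not all equal. So $\mathbf u\mapsto-H(\mathbf u^2)$ is smooth near $\boldsymbol\varphi_l$, and its gradient $\big(2\boldsymbol\varphi_l(t)(1+\log\boldsymbol\varphi_l(t)^2)\big)_t$ is not parallel to $\boldsymbol\varphi_l$. Choose a unit vector $\mathbf w_l\perp\boldsymbol\varphi_l$ along which the derivative is positive.

Consider the uniform ensemble of the vectors $\mathbf C_N^T(\boldsymbol\varphi_l\cos\tau+\mathbf w_l\sin\tau)$ for small $\tau>0$. Its cost is $O(\tau^2\log(1/\tau))$. Its mixture $Q$ is within $O(\tau)$ of the uniform distribution, so $H(Q)=\log N-O(\tau^2)$. Its information is therefore $h_N+a\tau+O(\tau^2)$ with $a>0$. The claim follows by concavity.

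2\. Fix an odd $n<N$ and put
$$
v_l:=\sqrt2\,\binom{n}{(n-1)/2-l}\Big/\sqrt{\tbinom{2n}n},\qquad0\le l\le\frac{n-1}2 .
$$
Then $\sum_lv_l^2=1$, and the binomial theorem gives
$$
\Big(\sum_lv_l\sqrt2\cos(2l+1)\vartheta\Big)^2=\frac{4^n\cos^{2n}\vartheta}{\binom{2n}n}=:\Psi(\vartheta).
$$
For each odd residue $a$ modulo $4N$, define $\mathbf v^{(a)}\in\mathbb R^N$ by placing $v_l$ at the position $l'$ with $2l'+1\equiv\pm a(2l+1)\pmod{4N}$. These positions are distinct, and
$$
(\mathbf C_N\mathbf v^{(a)})_t^2=\frac{\varepsilon_N(t)^2}N\,\Psi\Big(\frac{\pi at}{2N}\Big).
$$
As in Lemma 6.1, these distributions are permutations of one another.

Take the uniform ensemble over $a$. The function $\Psi$ equals $1$ plus a combination of $\cos2j\vartheta$, $1\le j\le n$. The mean of $\cos(\pi jat/N)$ over odd $a$ vanishes unless $N\mid jt$. Hence $NQ_t=1$ for all but at most $n^2$ values of $t$, and $NQ_t\le\max\Psi$ for all $t$. So $\log N-H(Q)\to0$ as $N\to\infty$, and the information tends to the mean of $\Psi\log\Psi$.

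Let $A(n)=\Gamma(n+\frac12)/(\sqrt\pi\,\Gamma(n+1))$ be the mean of $|\cos|^{2n}$. By Stirling's formula, as $n\to\infty$,
$$
\frac1\pi\int_0^\pi\Psi\log\Psi\,d\vartheta=-\log A(n)+n\frac{A'(n)}{A(n)}=\frac12\log(\pi n)-\frac12+o(1).
$$

The cost of the ensemble is $\log2$ less than the entropy of the hypergeometric distribution $\binom nj^2/\binom{2n}n$. This distribution has variance $V=n^2/(4(2n-1))$. An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$: add an independent uniform variable on $[0,1]$ and compare with a Gaussian. The cost is therefore at most
$$
\tfrac12\log(\pi n)+\tfrac12-2\log2+o(1).
$$
Subtracting the cost from the information and letting $n\to\infty$ gives $2\log2-1$. ∎

### 6.2 Sampling Complexity and Runtime

**Theorem 6.4** *Let $N$ be a power of two and consider problem (1) for the $d$-dimensional DCT-II. Put $B:=36\cdot2^{11}\,d\log_2(8N)\log_2(4m)/\varepsilon^2$.*

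1. *For all $N$, $d$ and $m$, Algorithm 2 solves the problem with $O(m\,c^dB^{10}\log(2/\delta))$ samples and runtime $O(m^2c^dB^{14}\log(2/\delta))$. Here $c<2$ is the absolute constant of Lemma 6.2.*
2. *For all $N$, $d$ and $m$, another choice of parameters gives sampling complexity and runtime at most*
$$
\exp\Big(h_Nd+3\sqrt{d\log(mB)}\Big)(mB)^{O(1)}\log(2/\delta).
$$
3. *Fix $N$, $\varepsilon$ and $\delta$. For $m=e^{o(d)}$, the optimal sampling complexity and the optimal runtime are both $e^{h_Nd+o(d)}$. If $N\ge4$, there is $\kappa_0>0$ such that both are $e^{R_N(\kappa)d+o(d)}$ whenever $m=e^{\kappa d+o(d)}$ with $0\le\kappa\le\kappa_0$.*
4. *No algorithm satisfies the sampling bound in part 1 with a constant $c<4/e$. For fixed $N\ge4$, $\varepsilon$, $\delta$ and $\lambda$, no algorithm uses only $m^\lambda e^{h_Nd+o(d)}$ samples for all $m$.*

*Proof.* For parts 1 and 2 we apply Theorem 5.1 with the second tree of Lemma 3.1, $\rho=\varepsilon/6$ and $T=\lceil\log_2(3/\delta)\rceil$.

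1\. Take $\lambda=1$, $\theta=1/2$ and $K=c$.

2\. Take $\theta=\min\{1/2,\sqrt{\log(mB)/d}\}$, $\lambda=1/\theta$ and $K=e^{h_N+2\theta}$, as permitted by Lemma 6.1. For either value of the minimum,
$$
e^{2\theta d}(mB)^{1/\theta}\le(mB)^2\exp\big(3\sqrt{d\log(mB)}\big).
$$

3\. The first claim follows from Theorem 5.3 and Lemma 6.1. By part 1 of Lemma 6.3 and the continuity of $R_N$, the slopes of the supporting lines tend to infinity as $\kappa\downarrow0$. The second claim thus also follows from Theorem 5.3.

4\. By Theorem 5.2, the first bound would imply $R_N(\kappa)\le\kappa+\log c$ for all $N$ and $\kappa$. The second would imply $R_N(\kappa)\le h_N+\lambda\kappa$ for all $\kappa$. Both contradict Lemma 6.3. ∎

**Remark 6.5** Theorem 5.3 also applies to $\mathbf U=\mathbf C_N^T$, that is, to sparse Chebyshev expansions sampled on the tensor grid of Chebyshev nodes. The limiting base for $m=e^{o(d)}$ is again $e/2$.

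To see this, note that squared column $0$ is uniform. For $t\ge1$, the divergence of squared column $t$ from $Q_{\mathrm u}$ is the midpoint mean of $\Phi$ on $[0,\pi]$ with $n=N/\gcd(t,N)$ nodes. By (10) it equals
$$
1-\log2+\sum_{k\ge1}\frac{2(-1)^k}{kn(k^2n^2-1)}<1-\log2 .
$$
The capacity is at most the largest of these divergences. Conversely, squared columns $1$ and $N-1$ have uniform average, and both have $n=N$. Hence $R_{\mathbf C_N^T}(0)\to1-\log2$ as $N\to\infty$.

**Remark 6.6** Our proof gives no numerical value for $c$. We do not know whether the sampling bound in part 1 of Theorem 6.4 holds, with a larger polynomial factor, for every $c>4/e$.
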